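\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Matrix concentration for products of positive contractions,\\ with rank and kurtosis in place of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be independent random positive semidefinite matrices with a common mean $\Sigma$, and let
\begin{equation}\label{eq:Zn}
Z_n=(I_d-\alpha X_n)\cdots(I_d-\alpha X_1).
\end{equation}
Suppose that each $X_k$ has norm at most $r$ and rank at most $\rho$, and that $\|u^TX_ku\|_{L^q}\le\kappa\,u^T\Sigma u$ for all $u$, with some $q>1$ and $\kappa\ge1$. For $0<\alpha\le1/r$ we prove that
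\begin{equation}\label{eq:main}
\bP\Big(\sup_{n\ge1}\|Z_n-\bE Z_n\|\ge t\Big)\le e\kappa\rho\cdot\exp\Big(\frac{-c\,t^2}{\alpha r}\Big)\quad\text{for all }t\ge0,
\end{equation}
where $c>0$ depends only on $q$. The bound involves neither the dimension, nor the number of factors, nor a spectral gap. An example shows that neither $\kappa$ nor $\rho$ can be omitted.
\end{abstract}

\section{Motivation}
The product \eqref{eq:Zn} maps the initial error of stochastic gradient descent on a consistent linear system to its error after $n$ steps. The relaxed form of the randomized Kaczmarz method \cite{SV} is a special case. The mean $\bE Z_n=(I-\alpha\Sigma)^n$ plays the same role for gradient descent. Thus $\sup_n\|Z_n-\bE Z_n\|$ measures how well one stream of samples reproduces gradient descent, at all times and from all starting points at once.

The theory of sums of random matrices has two layers. General inequalities \cite{Rudelson,Tropp} apply to all bounded summands and lose a logarithm of the dimension. A more difficult group of theorems \cite{ALPT,KL,Tikhomirov,AZ} removes this logarithm for rank-one summands with well-behaved marginals. The general concentration inequalities for products that we know of all belong to the first layer. This paper supplies the second layer for \eqref{eq:Zn}.

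\section{Contribution}
Our result is \eqref{eq:main}. It shows that a dimensional factor in the concentration of $Z_n$ can have only two causes: the rank $\rho$ of a single $X_k$, and the moment ratio $\kappa$. We refer to $\kappa$ as the kurtosis, although no fourth moment is required. In particular,
\begin{equation}\label{eq:mean}
\bE\sup_{n\ge1}\|Z_n-\bE Z_n\|\le C(q)\sqrt{\alpha r\log(e\kappa\rho)}.
\end{equation}
We show that \eqref{eq:mean} remains true for arbitrary deterministic step sizes $\alpha_k\in[0,\alpha]$. For integers $\kappa\ge4$ and $\rho\ge1$, and for $\alpha r\le1/2$ and $t\le1/16$, Section~\ref{sec:lower} gives a lower bound of the same form as \eqref{eq:main}, with different constants.

The main example is $X_k=x_kx_k^T$, where $|x_k|^2\le r$ and the marginals $\langle x_k,u\rangle$ have equivalent $L^p$ and $L^2$ norms for some $p>2$. This includes the uniform distribution on a sphere or on any convex body. For such data, a step size $\alpha\asymp\eps^2/r$ keeps the whole trajectory within $\eps$ of its mean in operator norm with probability $0.99$, in every dimension and for every conditioning of $\Sigma$.

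The main difficulty is that $Z_n-\bE Z_n$ is a sum of martingale differences whose coefficients depend on the entire past. The dimension-free theorems for independent sums do not apply to it. Our main tool, Lemma~\ref{lem:fock}, is a martingale inequality for \emph{truncated} quadratic forms. We prove it by representing a truncated square as a linear functional of a bounded operator on the symmetric tensor powers of $\bR^d$. It leads to \eqref{eq:main} up to a logarithm of $1/(\alpha r)$. An energy estimate then reduces the product to its linearization, and this removes the last logarithm.

\section{Related Work}
The starting point is the note of Baghal \cite{Baghal}. For each fixed $n$ and $\alpha<1/(2r)$, it gives the tail bound $2d^2\exp(-t^2/\alpha\sigma^2)$, with a variance parameter $\sigma^2$ that does not depend on $n$. That note also singles out low-rank factors as the interesting case. If $X_k=x_kx_k^T$ with $x_k$ uniform on the unit sphere, then $\sigma^2\asymp d^3$, so the bound is informative only for $\alpha\lesssim1/(d^3\log d)$. In this example $\rho=1$ and $\kappa\le\sqrt3$ for $q=2$, and \eqref{eq:main} needs only that $\alpha$ be a small constant.

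Henriksen and Ward \cite{HW} and Kathuria, Mukherjee and Srivastava \cite{KMS} treat step sizes of order $1/n$. Huang, Niles-Weed, Tropp and Ward \cite{HNTW} treat general independent factors, with a variance parameter that accumulates over the factors. All these tail bounds have a prefactor of at least $d$. They do cover nonsymmetric factors, which we do not. Also, the variance parameters of \cite{Baghal,HNTW} are small when the $X_k$ are nearly deterministic, and \eqref{eq:main} does not detect this.

For sums, $d$ can be replaced by an effective rank \cite{Minsker}, but this equals $d$ in the example above. Bounds without the logarithm are known for log-concave \cite{ALPT}, sub-Gaussian \cite{KL} and heavy-tailed \cite{Tikhomirov,AZ} vectors. From these works and \cite{Bourgain} we take the separate treatment of large and moderate values. Lemma~\ref{lem:large} is a version for higher rank of the sparse estimates in \cite{Tikhomirov,AZ}. Our proof of it uses the perceptron argument \cite{Novikoff} and sample compression \cite{FW}. Lemma~\ref{lem:fock} combines Tropp's use of Lieb's theorem \cite{Tropp} with the variational method of \cite{CG,Zhivotovskiy}. The Gaussian measures of that method are replaced by what quantum optics calls photon-added thermal states \cite{AT}. Fock spaces appear in matrix concentration also in \cite{BKNPW}, where they serve to model the Gaussian coefficients of a matrix series.

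\section{Concentration bound}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $X_1,X_2,\dots$ be independent real positive semidefinite $d\times d$ matrices with $\bE X_k=\Sigma$. They need not be identically distributed. Let $q\in(1,2]$, let $\kappa\ge1$, and let $\rho\ge1$ be an integer. We assume that for all $k$ and all $u\in\bR^d$,
\begin{equation}\label{eq:assume}
\|X_k\|\le r\ \text{ and }\ \rank X_k\le\rho\ \text{ a.s.},\qquad\|u^TX_ku\|_{L^q}\le\kappa\,u^T\Sigma u .
\end{equation}
The condition for an exponent $q>2$ implies the one for $q=2$. Note also that the first condition in \eqref{eq:assume} implies the others with $\rho=d$ and $\kappa=r/\lambda$, where $\lambda$ is the least positive eigenvalue of $\Sigma$.

\begin{theorem}
Assume \eqref{eq:assume} and let $0<\alpha\le1/r$. There is $c>0$, depending only on $q$, such that for all $t\ge0$,
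\[
\bP\Big(\sup_{n\ge1}\|Z_n-\bE Z_n\|\ge t\Big)\le e\kappa\rho\cdot\exp\Big(\frac{-c\,t^2}{\alpha r}\Big).
\]
\end{theorem}

\begin{corollary}
Under the same assumptions, \eqref{eq:mean} holds for the product $Z_n=(I-\alpha_nX_n)\cdots(I-\alpha_1X_1)$ with any deterministic $\alpha_k\in[0,\alpha]$.
\end{corollary}

Throughout the proof, $p=2q\in(2,4]$ and $K$ is any number with
\[
K\ge\log(e\kappa\rho).
\]
Constants $C,C_0,C_1,\dots$ depend only on $q$. Lemmas~\ref{lem:fock}--\ref{lem:sums} hold for every $s\ge1$, and their constant $C$ depends also on $s$. Only numerical values of $s$ will be used.

Call a random positive semidefinite matrix $Y$, of any size, \emph{$R$-bounded} if $\|Y\|\le R^2$ and $\rank Y\le\rho$ almost surely. Call it \emph{regular} if $\|w^TYw\|_{L^q}\le\kappa\,\bE w^TYw$ for all $w$. Regularity passes from $Y$ to $F^TYF$ for deterministic $F$, and it implies
\begin{equation}\label{eq:reg}
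\bE z^p\le\kappa^2(\bE z^2)^{p/2}\qquad\text{for }z=|Y^{1/2}w|.
\end{equation}
Given matrices $Y_k$ and a vector $w$, we always write $z_k=|Y_k^{1/2}w|$.

\subsection{Truncated quadratic forms}
For an integer $N\ge1$ and $z\in[0,R]$, put
\[
T=R/\sqrt N,\qquad f_N(z)=1-(1-z^2/R^2)^N,\qquad\psi_N(z)=T^2f_N(z).
\]
The function $\psi_N$ is a square truncated at level $T$. Direct computation gives
\begin{gather}
\psi_1(z)=z^2,\qquad\psi_N-\psi_{2N}=\tfrac12T^2f_N^2,\label{eq:psi0}\\
\tfrac12\min(z^2,T^2)\le\psi_N(z)\le\min(z^2,T^2),\qquad z^2-\psi_N(z)\le z^4/T^2,\label{eq:psi1}\\
0\le\psi_N'(z)\le2T,\qquad0\le2z-\psi_N'(z)\le2z\min(1,z^2/T^2).\label{eq:psi2}
\end{gather}
Below, $\bE_{k-1}$ is integration against the conditional law given the past. It is therefore defined for all $w$ simultaneously.

\begin{lemma}\label{lem:fock}
Let $(Y_k)$ be a finite adapted sequence of $R$-bounded matrices. Fix $N\ge1$, $\nu\in\{1,2\}$, $0<\sigma\le T$, $\mu>0$ and weights $\omega_k\in[0,\mu]$. With probability at least $1-(e^KR/\sigma)^{-s}$, every $|w|\le1$ satisfies
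\begin{multline*}
T^2\Big|\sum_k\omega_k\big(f_N(z_k)^\nu-\bE_{k-1}f_N(z_k)^\nu\big)\Big|\\
\le\frac{T^2}{\mu}\sum_k\omega_k^2\,\bE_{k-1}\Big(f_N(z_k)+\frac{\sigma^2}{T^2}\Big)^\nu+C\mu R^2\log\frac{e^KT}{\sigma}.
\end{multline*}
\end{lemma}

\begin{proof}
By scaling, let $R=1$. Write $Y_k=G_kG_k^T$, where $G_k$ has $\rho$ columns. Append to $G_k$ the rows of $(I_\rho-G_k^TG_k)^{1/2}$ and one zero row, and replace $w$ by $(w,0,\sqrt{1-|w|^2})$. This does not change $z_k$. We may therefore assume that $|w|=1$ and that each $Y_k$ is an orthogonal projection of rank exactly $\rho$ in some $\bR^{d'}$.

On the space $\bigoplus_{j\ge0}\mathrm{Sym}^j(\bR^{d'})$, let $\Gamma(B)=\bigoplus_jB^{\otimes j}$. Then $\Gamma(B)\Gamma(B')=\Gamma(BB')$, and $\tr\Gamma(B)=\det(I-B)^{-1}$ when $\|B\|<1$. Set
\[
\zeta=\frac{\sigma^2}{2\rho T^2}\le\frac12,\qquad\pi=(1-\zeta)^{d'}\Gamma(\zeta I).
\]
The operator $\pi$ has trace one and is a multiple of the identity on each summand.

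Given $w$, take an orthonormal basis of $\bR^{d'}$ whose first vector is $w$. The normalized monomials in this basis form an orthonormal basis of the direct sum, indexed by their exponents $\mathbf n=(n_1,\dots,n_{d'})$. Let $\pi_w$ be the operator that is diagonal in this basis, with entries
\[
\pi_w(\mathbf n)=\pi(\mathbf n)\binom{n_1}{N}\Big(\frac{1-\zeta}{\zeta}\Big)^N.
\]
The operator $\Gamma(\zeta(I+xww^T))$ is diagonal with entries $\zeta^{n_1+\dots+n_{d'}}(1+x)^{n_1}$. For an orthogonal projection $P$ of rank $j$ and small $|x|$, the determinant formula gives
\[
\tr\big[\Gamma(\zeta(I+xww^T))\Gamma(I-P)\big]=(1-\zeta)^{j-d'}\Big(1-\frac{\zeta x}{1-\zeta}(1-w^TPw)\Big)^{-1}.
\]
Comparing coefficients of $x^N$, we obtain
\begin{equation}\label{eq:state}
\tr[\pi_w\Gamma(I-P)]=(1-\zeta)^j(1-w^TPw)^N.
\end{equation}
The case $P=0$ shows that $\pi_w(\cdot)$ is a probability distribution. Under it, $n_1-N$ is negative binomial, and $n_1$ has mean $(N+\zeta)/(1-\zeta)\le3N$. Since $\binom{n_1}{N}\le2^{n_1}$,
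\begin{equation}\label{eq:KL}
\sum_{\mathbf n}\pi_w(\mathbf n)\log\frac{\pi_w(\mathbf n)}{\pi(\mathbf n)}\le4N\log(1/\zeta).
\end{equation}

Let $U_k=I-(1-\zeta)^{-\rho}\Gamma(I-Y_k)$, which does not depend on $w$. Since $\Gamma(I-Y_k)$ is a projection, the eigenvalues of $U_k$ are $1$ and $-\zeta'$, where $\zeta'=(1-\zeta)^{-\rho}-1\le\sigma^2/T^2\le1$. Hence $\|U_k\|\le1$ and $U_k^2=(1-\zeta')U_k+\zeta'I$. By \eqref{eq:state},
\begin{equation}\label{eq:U}
\tr[\pi_wU_k]=f_N(z_k),\qquad\tr[\pi_wU_k^2]\le f_N(z_k)+\sigma^2/T^2.
\end{equation}

Fix a sign and put
\[
H_k=\pm\frac{\omega_k}{\mu}U_k^{\otimes\nu},\qquad S=\sum_k\big(H_k-\bE_{k-1}[H_k+H_k^2]\big).
\]
These bounded operators are block diagonal with finite-dimensional blocks, and $\pi^{\otimes\nu}$ is scalar on each block. Lieb's theorem gives $\bE\tr e^{B+H}\le\tr e^{B+\log\bE e^H}$ for symmetric matrices $B$ and $H$ with $B$ fixed \cite[Corollary 3.3]{Tropp}. Also $\log\bE_{k-1}e^{H_k}\preceq\bE_{k-1}[H_k+H_k^2]$, because $\|H_k\|\le1$. We apply these two facts successively in $k$ on each block and sum over the blocks. The result is $\bE\tr[\pi^{\otimes\nu}e^S]\le1$.

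For every $w$, two applications of Jensen's inequality in the monomial basis, together with \eqref{eq:KL}, give
\[
\tr[\pi^{\otimes\nu}e^S]\ge\sum_{\mathbf n}\pi^{\otimes\nu}(\mathbf n)e^{S_{\mathbf n\mathbf n}}\ge\exp\big(\tr[\pi_w^{\otimes\nu}S]-8N\log(1/\zeta)\big).
\]
By Markov's inequality, with probability at least $1-2e^{-h}$ we have $\tr[\pi_w^{\otimes\nu}S]\le8N\log(1/\zeta)+h$ for both signs and all $w$. Take $h=\log2+s\log(e^KR/\sigma)$. Since $R=\sqrt N\,T$, the right side is at most $CN\log(e^KT/\sigma)$. Now multiply by $\mu T^2$ and use \eqref{eq:U}.
\end{proof}

\subsection{Large values}
The next lemma controls what the truncation leaves out.

\begin{lemma}\label{lem:large}
Let $Y_1,\dots,Y_\ell$ be independent, regular and $R$-bounded, with $\bE Y_k\preceq\sigma^2I$ and $\sigma\le R\le\sigma\sqrt\ell$. With probability at least $1-(e^K\ell)^{-s}$, every $|w|\le1$ satisfies
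\[
\sum_kz_k^2\,\one\{z_k>T_*\}\le CKR^2,\qquad\text{where }T_*=\sigma\big(e^K\ell\sigma^2/R^2\big)^{C_0}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a good event.} Let $y_k=Y_k^{1/2}g_k$, where the $g_k$ are standard Gaussian vectors, independent of each other and of $(Y_k)$. Then $\|\langle y_k,x\rangle\|_{L^p}\le b|x|$ with $b=2\sqrt\kappa\,\sigma$. Put $p'=1+q\in(2,p)$ and $\theta_j=b(2e\ell/j)^{1/p'}$. For an integer $M\ge3$, let $\mathcal G$ be the following event: for every $j\ge1$ and every $x$ in the span of at most $j$ of the vectors $y_i$, fewer than $Mj$ indices $k$ satisfy $|\langle y_k,x\rangle|>\theta_j|x|$.

Suppose that this fails for some $j$, so that $Mj\le\ell$. Then there are disjoint sets $F,F'$ of sizes $j$ and $(M-1)j$, and a choice of signs, such that the system
\[
\pm\langle y_k,x\rangle\ge\theta_j\quad(k\in F'),\qquad x\in\operatorname{span}\{y_i:i\in F\},
\]
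has a solution of norm at most one. Its shortest solution $x^*$ is a nonnegative combination of the normals, within this span, of the active constraints. By Carath\'eodory's theorem for cones, $j$ of them suffice. So $x^*$ is also the shortest solution of a subsystem with $j$ constraints. It is then determined by $2j$ of the vectors and by $j$ signs. Conditionally on these vectors, each of the other $(M-2)j$ indices satisfies $|\langle y_k,x^*\rangle|\ge\theta_j$ independently, with probability at most $(b/\theta_j)^p$. Therefore
\[
\bP(\mathcal G^c)\le\sum_{j\le\ell/M}\binom{\ell}{j}^22^j\binom{\ell}{(M-2)j}\Big(\frac b{\theta_j}\Big)^{p(M-2)j}\le\sum_{j\le\ell}\Big(\frac{2e\ell}j\Big)^{-jh},
\]
where $h=(M-2)p/p'-M$. Since $(2e\ell/j)^j\ge2^je\ell$, the last sum is at most $(e\ell)^{-h}$ when $h\ge1$. Let $c_0>0$ be a numerical constant, to be fixed in Step 2. Taking $M=\lceil CK\rceil$ gives $\bP(\mathcal G^c)\le c_0(e^K\ell)^{-s}$. By Markov's inequality, $\bP(\mathcal G^c\mid Y_1,\dots,Y_\ell)\le c_0$ with the probability stated in the lemma. Fix such matrices $Y_k$.

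\emph{Step 2: removing the Gaussians.} Let $x=\sum_{i\in F}Y_i^{1/2}h_i$, where $|F|\le j$ and $\sum_i|h_i|^2\le a^2$. We claim that at most $C_1Mj$ indices $k\notin F$ satisfy
\begin{equation}\label{eq:viol}
|Y_k^{1/2}x|>C_1\theta_j\big(|x|+\sqrt\rho\,Ra\big).
\end{equation}
The random vector $\tilde x=\sum_{i\in F}\langle g_i,h_i\rangle y_i$ has mean $x$, and $\bE|\tilde x|^2\le|x|^2+3\rho R^2a^2$. For $k\notin F$, the variable $\langle y_k,\tilde x\rangle$ is a cubic polynomial in Gaussians with second moment at least $|Y_k^{1/2}x|^2$. The $L^4$ and $L^2$ norms of such polynomials are equivalent. By the Paley--Zygmund inequality, $|\langle y_k,\tilde x\rangle|\ge\frac12|Y_k^{1/2}x|$ with probability at least a numerical constant $c_1>0$.

With probability at least $c_1/2$, this therefore holds for at least a fraction $c_1/2$ of the indices in \eqref{eq:viol}. For large $C_1$, we also have $|\tilde x|\le\frac12C_1(|x|+\sqrt\rho Ra)$ with probability at least $1-c_1/8$. With $c_0=c_1/8$, these two events and $\mathcal G$ have a common point. Hence there are fewer than $2Mj/c_1\le C_1Mj$ indices in \eqref{eq:viol}.

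\emph{Step 3: a greedy construction.} Fix $w$ and let $M'=\lceil C_1M\rceil+1$. Let $a_j$ be the $(M'j)$-th largest of the $z_k$. Let $a_1,\dots,a_J$ be those that exceed $T_*$, and put $a^2=\sum_{j\le J}a_j^2$. The sum in the lemma is at most $M'(R^2+a^2)$, so it suffices to show that $a\le CR$. We may assume $J\ge1$.

Start from $x_0=0$. At step $j\le J$, Step 2 provides an unused index $k$ with $z_k\ge a_j$ for which \eqref{eq:viol} fails at $x=x_{j-1}$. Set
\[
x_j=x_{j-1}+Y_k^{1/2}h_k,\qquad h_k=a_jY_k^{1/2}w/z_k.
\]
Then $|h_k|=a_j$ and $\langle x_j-x_{j-1},w\rangle=a_jz_k\ge a_j^2$. Thus $H=\max_j|x_j|$ is at least $a^2$. On the other hand, expanding $|x_j|^2$ and using the Cauchy--Schwarz inequality gives
\[
H^2\le R^2a^2+2C_1a\theta\big(H+\sqrt\rho\,Ra\big),\qquad\theta^2:=\sum_{j\le J}\theta_j^2\le C\kappa\sigma^2\ell\,(J/\ell)^\gamma,
\]
where $\gamma=1-2/p'>0$. With $\Xi=e^K\ell\sigma^2/R^2\ge e^K$, it follows that
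\[
a^2\le(H/a)^2\le C(R^2+\rho\theta^2)\le CR^2\big(1+\Xi\,(J/\ell)^\gamma\big).
\]
In particular $JT_*^2\le a^2\le CR^2\Xi$, so $J/\ell\le C\,\Xi^{1-2C_0}$. Choose $2C_0=1+1/\gamma$ and substitute this into the last display. We get $a^2\le CR^2$.
\end{proof}

\subsection{Weighted sums}
For independent matrices, the two lemmas combine into an inequality of Bernstein type.

\begin{lemma}\label{lem:sums}
Let $Y_k$ be independent, regular and $R$-bounded, indexed by disjoint sets $\cI_1,\dots,\cI_W$, with $\bE Y_k\preceq Q_i$ for $k\in\cI_i$. Let $0<\sigma\le R$, and let $\ell_i\ge|\cI_i|$ be integers with $\Xi_i:=\ell_i\sigma^2/(KR^2)\ge1$. Let $\omega_i>0$ and $\Omega^2=\sum_i|\cI_i|\omega_i^2$. With probability at least $1-W(e^KR/\sigma)^{-s}$,
\[
\Big|\sum_i\omega_i\sum_{k\in\cI_i}(z_k^2-\bE z_k^2)\Big|\le C\sqrt K\,R\sigma\Omega+CKR^2\sum_i\omega_i\log^2(e\Xi_i)
\]
for every $w$ such that $|w|\le1$ and $\max_iw^TQ_iw\le\sigma^2$.
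\end{lemma}

\begin{proof}
Put $C_2=\max(8C_0+1,2/(q-1))$. Let $N_0$ be the largest power of two not exceeding $\max(1,e^{-C_2K}R^2/\sigma^2)$. For $0\le j\le\log_2N_0$, let $N_j=2^{-j}N_0$ and $T_j=R/\sqrt{N_j}$. Then $1\le T_j^2/\sigma^2\le2^{j+1}e^{C_2K}$. If $N_0>1$, we also have $T_j^2/\sigma^2\ge2^je^{C_2K}$. Let $J_i=\min(\log_2N_0,\lceil C_2\log_2\Xi_i\rceil)$. On $\cI_i$ we use \eqref{eq:psi0} to write
\[
z^2=T_0^2f_{N_0}(z)+\frac12\sum_{j=1}^{J_i}T_j^2f_{N_j}(z)^2+\phi_i(z),\qquad\phi_i(z)=z^2-\psi_{N_{J_i}}(z)\ge0.
\]

The remainder $\phi_i$ vanishes if $N_{J_i}=1$. Otherwise $T:=T_{J_i}$ satisfies $T^2\ge\sigma^2(e^K\Xi_i)^{C_2}$. Let $B=(I+Q_i/\sigma^2)^{-1/2}$, so that $|B^{-1}w|\le2$. Apply Lemma~\ref{lem:large} to the matrices $BY_kB$, $k\in\cI_i$, padded with zeros to length $\ell_i$. Its threshold satisfies $T_*\le\sigma(e^K\Xi_i)^{2C_0}$. By \eqref{eq:psi1},
\[
\sum_{k\in\cI_i}\phi_i(z_k)\le\sum_{k\in\cI_i}z_k^2\one\{z_k>2T_*\}+\frac{16\ell_iT_*^4}{T^2}\le CKR^2.
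\]
Moreover $\phi_i(z)\le\min(z^2,z^4/T^2)\le z^pT^{2-p}$. So \eqref{eq:reg} gives $\sum_{k\in\cI_i}\bE\phi_i(z_k)\le\ell_i\kappa^2\sigma^pT^{2-p}\le KR^2$.

For level $j$, apply Lemma~\ref{lem:fock} with weight $\omega_i\one\{J_i\ge j\}$ on $\cI_i$. Take $\nu=1$ if $j=0$ and $\nu=2$ otherwise. The variance terms satisfy $T_0^2\,\bE(f_{N_0}(z_k)+\sigma^2/T_0^2)\le2\sigma^2$ and, for $j\ge1$,
\[
T_j^2\,\bE\big(f_{N_j}(z_k)+\sigma^2/T_j^2\big)^2\le2T_j^{2-p}\,\bE z_k^p+2\sigma^4/T_j^2\le4\sigma^22^{-(q-1)j}.
\]
Choose $\mu=\sum_{i:J_i\ge j}\omega_i+2^{-(q-1)j/2}\sigma\Omega/(R\sqrt{K+j})$. Level $j$ then contributes at most
\[
C\,2^{-(q-1)j/2}\sqrt{K+j}\,R\sigma\Omega+C(K+j)R^2\sum_{i:J_i\ge j}\omega_i.
\]
Summing over $j$ gives the inequality. We have used at most $W+1+2\log_2(R/\sigma)$ events, so it is enough to invoke the two lemmas with exponent $s+2$.
\end{proof}

\subsection{A first bound for the product}
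From now on we replace $X_k$ by $\alpha X_k$. Thus the step size is one and $\|X_k\|\le\eta:=\alpha r\le1$. Put
\begin{gather*}
A=I-\Sigma,\qquad\xi_k=X_k-\Sigma,\qquad Z_0=I,\qquad D_n=Z_n-A^n,\\
\eps=\sqrt{\eta K},\qquad L=K+\log(1/\eta),\qquad\delta=\sqrt{\eta L}.
\end{gather*}
We will prove that, for every $K\ge\log(e\kappa\rho)$,
\begin{equation}\label{eq:goal}
\bP\Big(\sup_n\|D_n\|>C\eps\Big)\le e^{-K}.
\end{equation}
This implies the theorem. Indeed, take $K=t^2/(4C^2\eta)$; if this is less than $\log(e\kappa\rho)$, the asserted bound exceeds one. Since $\|D_n\|\le2$, we may assume that $\eps$ is smaller than any given constant depending on $q$. Then $\eta$ and $\delta$ are small too, because
\begin{equation}\label{eq:delta}
\eta\le\eps^2\le\delta^2\le\eps^2\log(e/\eps^2).
\end{equation}

We use $\|\xi_k\|\le\eta$ and three elementary facts:
\begin{gather}
D_n=-\sum_{k=1}^nA^{n-k}\xi_kZ_{k-1},\label{eq:duhamel}\\
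\sum_{k\ge1}Z_{k-1}^TX_kZ_{k-1}\preceq I,\label{eq:diss}\\
\|\Sigma A^j\|\le\min\big(\eta,1/(j+1)\big).\label{eq:smooth}
\end{gather}
Inequality \eqref{eq:diss} follows by telescoping from $(I-X_k)^2\preceq I-X_k$. For an interval $\cI$ of indices, let $D_\cI$ be the ordered product over $\cI$ minus its mean $A^{|\cI|}$. By \eqref{eq:duhamel}, $\|D_\cI\|\le\eta|\cI|$. Transposition reverses the order of the factors, and this preserves our assumptions. Finally, set
\[
\beta(\ell)=\big(e^K\max(\ell,1/\eta)\big)^{-10}.
\]

The next lemma allows an arbitrary predictable coefficient on one side of $\xi_k$. It asks only for a bound on the energy that this coefficient actually dissipates.

\begin{lemma}\label{lem:bilinear}
Let $\ell\ge1$ be an integer and $\cI$ an interval with $|\cI|\le\ell$. For $k\in\cI$, let $V_k$ be a deterministic matrix with $\|V_k\|\le1$ and $\|\Sigma V_k\|\le1/\ell$. Let $B_k$ be a function of $X_1,\dots,X_{k-1}$ with $\|B_k\|\le1$. With probability at least $1-\eta\beta(\ell)$, we have $\|\sum_{k\in\cI}V_k^TX_kV_k\|\le C$, and
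\[
\Big|\sum_{k\in\cI}V_k^T\xi_kB_ku\Big|\le C\delta\quad\text{for all $u$ with }|u|\le1\text{ and }\sum_{k\in\cI}|X_k^{1/2}B_ku|^2\le1.
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge1/\eta$; otherwise replace $\ell$ by $\lceil1/\eta\rceil$ and $V_k$ by $V_k/2$. Let $\sigma=\ell^{-1/2}$ and $R=2\sqrt\eta$. Let $M=e^{C_3L}$, with $C_3\ge\max(1,C_0)$ so large that
\begin{equation}\label{eq:M}
\kappa^2(2/M)^{p-2}\le\eta.
\end{equation}
Note that $1/M\le\eta$. Put $N=\max(1,\lfloor R^2/(M^6\sigma^2)\rfloor)$ and $\psi=\psi_N$. Then $\sigma\le T\le2M^3\sigma$, and $T\ge M^3\sigma$ if $N>1$. For $|v|\le1$ and $u$ as in the statement, set
\[
a_k=X_k^{1/2}V_kv,\qquad b_k=X_k^{1/2}B_ku.
\]
We have $\bE|a_k|^2\le\sigma^2$ and $\sum_k|b_k|^2\le1$. We must bound $\sum_k(\langle a_k,b_k\rangle-\bE_{k-1}\langle a_k,b_k\rangle)$.

Apply Lemma~\ref{lem:fock} to $Y_k=2[V_k\ B_k]^TX_k[V_k\ B_k]$, with unit weights, $\nu=1$, $\mu=1/\delta$, and $L$ in place of $K$. Outside an event of probability $(e^K\sqrt\ell)^{-s}$,
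\begin{equation}\label{eq:trunc}
\Big|\sum_k\big(\psi(z_k)-\bE_{k-1}\psi(z_k)\big)\Big|\le\delta\sum_k\bE_{k-1}\psi(z_k)+C\delta
\end{equation}
for all $u,v$ and each of the choices $z_k=|a_k|$, $|b_k|$, $|b_k\pm a_k|$. The first two choices give
\begin{equation}\label{eq:two}
\sum_k\psi(|a_k|)\le2,\qquad\sum_k\bE_{k-1}\psi(|b_k|)\le2.
\end{equation}
Since $\psi(|b_k\pm a_k|)\le2|a_k|^2+4\psi(|b_k|)$, the right side of \eqref{eq:trunc} is at most $C\delta$ for the last two choices. If $N=1$, then $\psi(z)=z^2$, and polarization finishes the proof.

Let $N>1$. Apply Lemma~\ref{lem:large} to $V_k^TX_kV_k$, padded with zeros. Outside an event of probability $(e^K\ell)^{-s}$, for all $|v|\le1$,
\begin{equation}\label{eq:peak}
\sum_k|a_k|^2\one\{|a_k|>M\sigma\}\le C\eps^2.
\end{equation}
For $s=24$ the two exceptional events have total probability at most $\eta\beta(\ell)$. By \eqref{eq:two} and \eqref{eq:peak}, $\sum_k|a_k|^2\le C$, which is the first assertion. For the second, put
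\[
\Delta_k=4\langle a_k,b_k\rangle-\psi(|b_k+a_k|)+\psi(|b_k-a_k|),\qquad y_k=|a_k|+|b_k|.
\]
It remains to bound $\sum_k|\Delta_k|$ and $\sum_k|\bE_{k-1}\Delta_k|$ by $C\delta$. From \eqref{eq:psi2},
\begin{equation}\label{eq:Delta}
|\Delta_k|\le4|a_k|\,y_k\min(1,y_k/T).
\end{equation}
We have $\sum_ky_k^2\le C$. By \eqref{eq:peak} and the Cauchy--Schwarz inequality, the indices with $|a_k|>M\sigma$ contribute at most $C\eps$ to $\sum_k|\Delta_k|$. The others contribute at most $C/M^2$.

For the conditional means, let $\tau_k^2=\bE_{k-1}|b_k|^2$. Apply the inequality $\min(z^2,T^2)\ge z^2-z^pT^{2-p}$ to $z=|b_k|\min(1,M^2\sigma/\tau_k)$. By \eqref{eq:reg}, \eqref{eq:psi1} and \eqref{eq:M}, it gives $\bE_{k-1}\psi(|b_k|)\ge\frac14\min(\tau_k,M^2\sigma)^2$. Hence
\[
\sum_k\min(\tau_k,M^2\sigma)^2\le8.
\]
If $\tau_k\le M^2\sigma$, then \eqref{eq:Delta}, \eqref{eq:reg} and \eqref{eq:M} give
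\[
|\bE_{k-1}\Delta_k|\le4\sigma\big(T^{2-p}\,\bE_{k-1}y_k^p\big)^{1/2}\le4\sqrt\eta\,\sigma(\sigma+\tau_k).
\]
These terms sum to at most $C\sqrt\eta$. There are at most $8/(M^4\sigma^2)$ other indices. For each of them, the bound $|\psi'|\le2T$ gives
\[
|\bE_{k-1}\Delta_k|\le4\|\Sigma V_k\|+4T\,\bE|a_k|\le12M^3\sigma^2.
\]
Their total is at most $96/M$.
\end{proof}

Lemma~\ref{lem:bilinear} controls $D_\cI$ only after multiplication by a high power of $A$. A quadratic recursion removes this power.

\begin{lemma}\label{lem:crude}
For every interval $\cI$, $\bP(\|D_\cI\|>C_4\delta)\le\beta(|\cI|)$.
\end{lemma}

\begin{proof}
Let $j\ge|\cI|/2$. In Lemma~\ref{lem:bilinear}, take $V_k=\frac12A^{j+\max\cI-k}$, and let $B_k$ be the product of the factors in $\cI$ that precede $k$. By \eqref{eq:duhamel} and \eqref{eq:diss}, $\|A^jD_\cI\|\le C'\delta$ outside an event of probability $\eta\beta(|\cI|)$, where $C'\ge1$ depends only on $q$. By transposition, the same statement holds for $D_\cI A^j$.

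Set $C_4=13C'$ and use induction on $n=|\cI|$. For $n\le2$ we have $\|D_\cI\|\le2\eta$. For $n\ge3$, split $\cI$ into consecutive intervals $\cI_1,\cI_2,\cI_3$ whose lengths $n_i$ differ by at most one. Then $j=\lfloor n/3\rfloor$ satisfies $n_i/2\le j\le n_i$, and $n_i\ge n/5$. Expand
\[
D_\cI=(A^{n_3}+D_{\cI_3})(A^{n_2}+D_{\cI_2})(A^{n_1}+D_{\cI_1})-A^n.
\]
Six of the seven terms contain some $A^jD_{\cI_i}$ or $D_{\cI_i}A^j$ as a factor. Outside an event of probability $6\cdot5^{10}\eta\beta(n)$, their sum has norm at most $12C'\delta$. The last term is $D_{\cI_3}D_{\cI_2}D_{\cI_1}$. Its norm is at most $2(C_4\delta)^2\le C'\delta$, unless two of its factors have norm above $C_4\delta$. By independence and induction, that has probability at most $3\cdot5^{20}\beta(n)^2$. Since $\beta(n)\le\eta^{10}$ and $\eta$ is small, the two probabilities sum to at most $\beta(n)$.
\end{proof}

\subsection{The linear term}
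To pass from $\delta$ to $\eps$, we compare \eqref{eq:duhamel} with the sum in which $Z_{k-1}$ is replaced by its mean. Let $n_0=1/(\eta\eps^2)$.

\begin{lemma}\label{lem:linear}
Let $n\ge1/\eta$ and $E\subseteq\{1,\dots,n\}$. Suppose that either $n\le2n_0$, or $\min(k,n+1-k)\ge\eps^2n$ for all $k\in E$. With probability at least $1-(e^K\eta n)^{-10}$,
\[
\Big\|\sum_{k\in E}A^{n-k}\xi_kA^{k-1}\Big\|\le C\eps.
\]
\end{lemma}

\begin{proof}
After splitting $E$ in two and transposing one part, we may assume that $k\le(n+1)/2$ on $E$. In both cases, \eqref{eq:smooth} gives $\|\Sigma A^{k-1}\|\le\min(\eta,2/(\eps^2n))$ on $E$. Let
\[
\ell_i=2^i\lceil\max(1/\eta,\eps^2n)\rceil,\qquad\cI_0=E\cap[1,\ell_0],\qquad\cI_i=E\cap(\ell_{i-1},\ell_i]\quad(i\ge1).
\]
Discard the empty sets. There remain $W\le2+\log_2(\eta n)$ sets, and each has $\ell_i\le2n$. Put $S_i=\Sigma A^{2(\min\cI_i-1)}$. Then $\ell_0\|S_0\|\le4$, and $S_i\preceq\Sigma e^{-\ell_i\Sigma}$ for $i\ge1$. Since the $\ell_i$ grow geometrically, $\sum_i\ell_iS_i\preceq C_5I$ for a numerical constant $C_5$.

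For every unit vector $u$ there are therefore positive integers $m_i$ with
\[
\ell_i\,u^TS_iu\le m_i/W\ \text{ for all }i,\qquad\sum_im_i\le(C_5+1)W.
\]
The second condition allows at most $2^{(C_5+1)W}\le(4\eta n)^{C_5+1}$ sequences $(m_i)$. Fix one, and put $\omega_i^2=1+nm_i/(W\ell_i)$. Then $\omega_i^2\le Cn/\ell_i$ and $\Omega^2=\sum_i|\cI_i|\omega_i^2\le Cn$.

Apply Lemma~\ref{lem:sums} with $R^2=2\eta$, $\sigma^2=2/n$ and, for $k\in\cI_i$,
\[
Y_k=F_k^TX_kF_k,\qquad F_k=\big[A^{n-k}\ \ \omega_i^{-1}A^{k-1}\big],\qquad Q_i=2\operatorname{diag}\big(I/n,\ S_i/\omega_i^2\big).
\]
Here $\bE Y_k\preceq Q_i$ by \eqref{eq:smooth}, and $\Xi_i=\ell_i/(\eps^2n)\ge2^i$. Let $u$ be a unit vector compatible with $(m_i)$, and let $|v|=1$. Both vectors $w=(v,\pm u)/\sqrt2$ satisfy $w^TQ_iw\le\sigma^2$ for all $i$. The difference of the two corresponding weighted sums is $2\sum_{k\in E}v^TA^{n-k}\xi_kA^{k-1}u$. Its absolute value is thus at most
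\[
C\eps+C\eps^2\sum_i\eps^{-1}\,\Xi_i^{-1/2}\log^2(e\Xi_i)\le C\eps.
\]
The total failure probability, over both parts of $E$ and all $(m_i)$, is at most $(8\eta n)^{C_5+2}(e^K\sqrt{\eta n})^{-s}$. This is small enough for a large numerical $s$.
\end{proof}

\subsection{Proofs of the theorem and the corollary}

\begin{proof}[Proof of the theorem]
We prove \eqref{eq:goal}. By Lemma~\ref{lem:crude}, we may work on the event
\begin{equation}\label{eq:allcrude}
\|D_k\|\le C_4\delta\quad\text{for all }k.
\end{equation}
The probabilities of all exceptional events are added up at the end. For each $n$, put
\[
m=\lceil\eps/\eta\rceil\quad\text{if }n\le n_0,\qquad m=\lceil\eps^2n\rceil\quad\text{if }n>n_0.
\]
In both cases $n/m\le\eps^{-3}$. If $n\le2m$, we are in the first case and $\|D_n\|\le n\eta\le4\eps$. Otherwise let $E=\{m+1,\dots,n-m\}$ and write \eqref{eq:duhamel} as
\begin{equation}\label{eq:three}
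-D_n=\sum_{k\in E}A^{n-k}\xi_kD_{k-1}+\sum_{k\le n,\ k\notin E}A^{n-k}\xi_kZ_{k-1}+\sum_{k\in E}A^{n-k}\xi_kA^{k-1}.
\end{equation}

\emph{The first sum.} Partition each half of $E$ according to the dyadic size of $\min(k,n+1-k)/m$. This gives at most $C\log(1/\eps)$ intervals $\cI$. Each has an integer $\ell\ge m$ such that $|\cI|\le\ell\le\min(k,n+1-k)$ for $k\in\cI$. Fix one of them.

For $|u|\le1$, let $x_k=A^{k-1}u$ and $y_k=D_{k-1}u$. Then $y_{k+1}=y_k-X_ky_k-\xi_kx_k$. Since $X_k^2\preceq\eta X_k$, $\Sigma^2\preceq\eta\Sigma$ and $\eta\le1/2$,
\begin{equation}\label{eq:energy}
y_k^TX_ky_k\le|y_k|^2-|y_{k+1}|^2-2x_k^T\xi_ky_k+4\eta\,x_k^T(X_k+\Sigma)x_k.
\end{equation}
Apply Lemma~\ref{lem:bilinear} with $V_k=A^{k-1}$ and $B_k=D_{k-1}/2$. Its first assertion and \eqref{eq:smooth} give $\sum_\cI x_k^T(X_k+\Sigma)x_k\le C$. Together with \eqref{eq:diss}, this yields $\sum_\cI y_k^TX_ky_k\le C$. The second assertion, applied to a constant multiple of $u$, now gives $|\sum_\cI x_k^T\xi_ky_k|\le C\delta$. Summing \eqref{eq:energy} and using \eqref{eq:allcrude}, we obtain the improved bound
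\[
\sum_{k\in\cI}y_k^TX_ky_k\le C\delta\qquad\text{for all }|u|\le1.
\]
Apply Lemma~\ref{lem:bilinear} again, with
\[
V_k=A^{n-k},\qquad B_k=\delta^{-1/2}D_{k-1}\one\{\|D_{k-1}\|\le\delta^{1/2}\}.
\]
The indicators equal one on \eqref{eq:allcrude}, so $\|\sum_\cI A^{n-k}\xi_kD_{k-1}\|\le C\delta^{3/2}$. By \eqref{eq:delta}, the first sum in \eqref{eq:three} has norm at most $C\delta^{3/2}\log(1/\eps)\le C\eps$.

\emph{The second sum.} If $n\le n_0$, its norm is at most $2m\eta\le4\eps$. Let $n>n_0$, and let $\cI$ and $\cI'$ consist of the first and the last $m$ indices. The sum equals
\[
-A^{n-m}D_\cI-D_{\cI'}A^{n-m}-D_{\cI'}D_{n-m}.
\]
By Lemma~\ref{lem:crude} and \eqref{eq:allcrude}, the last term has norm at most $C\delta^2\le C\eps$.

For $0\preceq X\preceq I$, convexity in an eigenbasis of $X$ gives $|(I-X)h+Xx|^2\le|h|^2+x^TXx$. The displacement $h_k=x-Z_kx$ satisfies $h_k=(I-X_k)h_{k-1}+X_kx$. Hence $|x-Z_mx|^2\le\sum_\cI x^TX_kx$, and likewise $|x-A^mx|^2\le m\,x^T\Sigma x$. The same argument applies to the transpose and to $\cI'$. Since $\|\Sigma A^{2(n-m)}\|\le1/n$, we get
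\[
\|A^{n-m}D_\cI\|\le\Big\|\sum_{k\in\cI}A^{n-m}X_kA^{n-m}\Big\|^{1/2}+\sqrt{m/n},
\]
and the analogous bound for $D_{\cI'}A^{n-m}$. Use Lemma~\ref{lem:sums} with one set, unit weight, $R^2=\eta$, $\sigma^2=1/n$, $Q_1=I/n$, $\ell_1=m$ and $s=20$. Here $\Xi_1\in[1,2]$, so the sum under the square root has norm at most $C\eps^2$. Thus the second sum in \eqref{eq:three} has norm at most $C\eps$.

\emph{The third sum.} If $n>n_0$, Lemma~\ref{lem:linear} bounds it by $C\eps$. If $n\le n_0$, it differs by at most $4\eps$ from $\Lambda_n=\sum_{k\le n}A^{n-k}\xi_kA^{k-1}$. Let $g=\lceil1/\eta\rceil$, and let $jg$ be the least multiple of $g$ with $jg\ge n$. Then $jg\le2n_0$ and
\[
\Lambda_n=A^{n-jg}\sum_{k\le n}A^{jg-k}\xi_kA^{k-1},\qquad\|A^{n-jg}\|\le(1-\eta)^{-1/\eta}\le4.
\]
For fixed $j$, the sums on the right are the partial sums $S_n$ of a sequence of independent matrices. Etemadi's inequality \cite{Etemadi}, which is valid in any norm, states that $\bP(\max_n\|S_n\|>3x)\le3\max_n\bP(\|S_n\|>x)$. With Lemma~\ref{lem:linear}, it gives $\max_{n\le n_0}\|\Lambda_n\|\le C\eps$ outside an event of probability $3\sum_{j\ge1}(e^Kj)^{-10}\le4e^{-10K}$.

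\emph{The remaining exceptional events.} Event \eqref{eq:allcrude} fails with probability at most $\sum_k\beta(k)\le C\eta^9e^{-K}$. For each $n$ we made at most $2n+1$ further uses of Lemmas~\ref{lem:bilinear} and~\ref{lem:crude}. Each fails with probability at most $\beta(m)$. Since $\max(m,1/\eta)\ge\sqrt n$ in both cases, $\beta(m)\le\eta^2n^{-4}e^{-K}$. These events have total probability at most $C\eta^2e^{-K}$. Finally, the uses of Lemmas~\ref{lem:sums} and~\ref{lem:linear} for $n>n_0$ fail with total probability at most
\[
3\sum_{n>n_0}(e^K\eta n)^{-10}\le Ce^{-10K}\eps^{18}/\eta=CKe^{-10K}\eps^{16}.
\]
For small $\eps$, all these probabilities sum to less than $e^{-K}$.
\end{proof}

\begin{proof}[Proof of the corollary]
For constant steps, integrate the tail bound. In general, let $\chi_k$ be independent Bernoulli variables with means $\alpha_k/\alpha$, independent of $(X_k)$. In the original scaling, let $Z_n^\chi$ be the product of the factors $I-\alpha\chi_kX_k$. By multilinearity,
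\[
Z_n-\bE Z_n=\bE_\chi\big[Z_n^\chi-\bE_XZ_n^\chi\big].
\]
For fixed $\chi$, the matrices $Z_n^\chi$ are products with constant step $\alpha$ along a subsequence of $(X_k)$. The claim follows from Jensen's inequality and the case of constant steps.
\end{proof}

\section{Lower bound}\label{sec:lower}
A variant of the usual coupon collector example shows that rank and kurtosis both belong in \eqref{eq:main}.

\begin{proposition}
Let $\kappa\ge4$ and $\rho\ge1$ be integers and let $r>0$. There are i.i.d.\ matrices $X_k$ that satisfy \eqref{eq:assume} for every $q$ and have the following property. For $0<\alpha r\le1/2$ and $0<t\le1/16$,
\[
\bP\Big(\sup_n\|Z_n-\bE Z_n\|\ge t\Big)\ge c\min\Big\{1,\ \kappa\rho\cdot\exp\Big(\frac{-Ct^2}{\alpha r}\Big)\Big\},
\]
where $c,C>0$ are numerical constants.
\end{proposition}

\begin{proof}
Divide $d=\kappa\rho$ coordinates into $\rho$ groups of size $\kappa$. Choose one coordinate from each group, uniformly and independently. Let $X_k$ be $r$ times the projection onto the chosen coordinates. Then $X_k\preceq rI=\kappa\Sigma$, so \eqref{eq:assume} holds.

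Let $\eta=\alpha r$, $n=\lceil\kappa/\eta\rceil$ and $\mu=n/\kappa\in[1/\eta,1/\eta+1]$. The matrix $Z_n$ is diagonal with entries $(1-\eta)^{N_i}$, where $N_i$ is binomial with parameters $n$ and $1/\kappa$. Each entry has mean at least $(1-\eta)^\mu\ge1/8$. Put $h=\lceil\mu+16t/\eta\rceil\le n$. If some $N_i\ge h$, then
\[
\|Z_n-\bE Z_n\|\ge(1-e^{-16t})/8\ge t.
\]
Slud's inequality \cite{Slud} applies because $1/\kappa\le1/4$ and $\mu\le h\le n$. With $G$ a standard Gaussian variable, it gives
\[
\bP(N_i\ge h)\ge\bP\Big(G\ge\frac{h-\mu}{\sqrt{\mu(1-1/\kappa)}}\Big)\ge c\,e^{-Ct^2/\eta}.
\]
The $N_i$ are coordinates of independent multinomial vectors, so they are negatively associated \cite{JP}. Therefore
\[
\bP\Big(\max_iN_i<h\Big)\le\prod_i\bP(N_i<h)\le\exp\big(-c\kappa\rho\,e^{-Ct^2/\eta}\big),
\]
and the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. \emph{J. Eur. Math. Soc.} 28, 2026.
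\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.
\bibitem{AT} G. S. Agarwal and K. Tara. Nonclassical character of states exhibiting no squeezing or sub-Poissonian statistics. \emph{Phys. Rev. A} 46, 1992.
\bibitem{Baghal} S. Baghal. A matrix concentration inequality for products. arXiv:2008.05104, 2020.
\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
\bibitem{Bourgain} J. Bourgain. Random points in isotropic convex sets. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, 1999.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
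\bibitem{Etemadi} N. Etemadi. On some classical results in probability theory. \emph{Sankhy\=a Ser. A} 47, 1985.
\bibitem{FW} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 1995.
\bibitem{HW} A. Henriksen and R. Ward. Concentration inequalities for random matrix products. \emph{Linear Algebra Appl.} 594, 2020.
\bibitem{HNTW} D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\bibitem{KMS} T. Kathuria, S. Mukherjee and N. Srivastava. On concentration inequalities for random matrix products. arXiv:2003.06319, 2020.
\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
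\bibitem{Minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{Novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. In \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Rudelson} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.
\bibitem{Slud} E. V. Slud. Distribution inequalities for the binomial law. \emph{Ann. Probab.} 5, 1977.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{Tikhomirov} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
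\bibitem{Zhivotovskiy} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.} 29, 2024.
\end{thebibliography}

\end{document}
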